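# Sharp Rates for Spatial Sign based Principal Component Analysis under Arbitrary Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the error of the sample spatial-sign covariance matrix, centered at the spatial median, for high-dimensional elliptical data with an arbitrary radial law. The relative spectral error is of order $\sqrt{r/n}+\kappa r/n$, where $r$ is the effective rank and $\kappa\in[1,\sqrt n]$ is an explicit function of the radii. The upper bound is nonasymptotic, and a matching lower bound holds at every model as $n\wedge r\to\infty$. The same formula governs the restricted spectral norm, with a squared Gaussian width in place of $r$. This sharpens the main theorems of Zhao, Wang and Feng (2024) and removes both of their regularity assumptions. It also reveals a transition. Spatial-sign PCA attains the Gaussian rate while $\kappa r/n$ is small, and is asymptotically orthogonal to its target when $\kappa r/n\to\infty$.

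*Keywords*: Effective rank; Elliptical distribution; Sparse principal component analysis; Spatial median; Spatial-sign covariance matrix.

## 1 Introduction

Principal component analysis (PCA) summarizes a multivariate sample by the leading eigenvectors of a scatter matrix. For Gaussian data its accuracy is well understood. Koltchinskii and Lounici (2017) proved that the sample covariance matrix has relative spectral error of exact order $\sqrt{r/n}+r/n$, where $r$ is the effective rank. When the dimension $d$ is too large for consistency (Johnstone and Lu, 2009), an $s$-sparse leading eigenvector can still be estimated, at the minimax rate $\sqrt{s\log(ed/s)/n}$ (Vu and Lei, 2012).

For heavy-tailed data, Locantore et al. (1999) and Marden (1999) proposed PCA based on spatial signs. Han and Liu (2018) developed a high-dimensional theory for the multivariate Kendall's tau matrix, which needs no center but uses all pairs of observations. The sample spatial-sign covariance matrix $\hat S$ is cheaper, but it must be centered, usually at the spatial median.

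The work closest to ours is Zhao, Wang and Feng (2024), who call the resulting estimators SPCA and, in the sparse case, SSPCA. They assume that

- (A1) the first four normalized moments of $\|X-\mu\|_2^{-1}$ are bounded;
- (A2) the population matrix $S$ has spectral norm bounded away from one.

Their Theorem 2.1 then gives, for $\epsilon\in(0,1)$,
$$\|\hat S-S\|_2=O_p\Big(\|S\|_2\sqrt{r\log d/n}+n^{-(1+\epsilon)/2}\Big).\tag{1}$$
Their Theorem 3.1 is a sparse analogue whose explicit form involves the condition number of the scatter matrix.

Feng (2026, Theorem 6.6) gives a bound of order $\sqrt{\log d/n}$ that does not scale with $\|S\|_2$. Xu et al. (2025) obtain entrywise bounds in factor models under (A1), (A2) and a sub-Gaussian inverse radius. Li et al. (2022) and Wang, Yang and Han (2026) study spectral statistics when $d\asymp n$, the latter with a known center. In fixed dimension, Dürre, Vogel and Tyler (2014) prove asymptotic normality under an inverse moment of order $3/2$. Their simulations suggest that mass near the center does little harm when the spatial median is used, and they leave the explanation open.

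We make three contributions. Firstly, we find the exact order of $\|\hat S-S\|_2$ without (A1) or (A2). Under (A1) it is $\|S\|_2\sqrt{r/n}+n^{-1}$, so both terms of (1) improve. Secondly, we prove the corresponding two-sided result for restricted norms, with no condition number. Thirdly, we locate the point at which SPCA and SSPCA fail. Centering adds a spurious rank-one component of size $\kappa/n$ to $\hat S$. In fixed dimension this never exceeds the order of the sampling error. In high dimensions it can overtake the leading eigenvalue.

Section 2 treats the nonsparse setting and Section 3 the sparse setting. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

*Notation*: We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The ordered eigenvalues and eigenvectors of a symmetric matrix $M$ are $\lambda_j(M)$ and $u_j(M)$. For a nonempty set $T\subset\mathbb S^{d-1}$, put
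$$\|v\|_T=\sup_{u\in T}|u^\top v|,\qquad \|M\|_T=\sup_{u,v\in T}|u^\top Mv|.$$
Let $T_s$ be the set of unit vectors with at most $s$ nonzero entries, and let $\|M\|_{2,s}=\sup_{v\in T_s}|v^\top Mv|$. By polarization, $\|M\|_{2,s}\le\|M\|_{T_s}\le\|M\|_{2,2s}$. The symbols $c,C,n_0,r_0$ denote positive absolute constants, and $c,C$ may change from line to line.

## 2 SPCA: Nonsparse Setting

Let
$$X_i=\mu+\xi_iAW_i,\qquad i=1,\dots,n.$$
Here $A\in\mathbb R^{d\times q}$, the scatter matrix $\Sigma=AA^\top$ has rank $q\ge2$, and the $W_i$ are independent and uniform on $\mathbb S^{q-1}$. Unless stated otherwise, **the radii $\xi_i$ are arbitrary fixed positive numbers**. By conditioning, the results apply to any positive random radii independent of $(W_i)$. This includes i.i.d. sampling from every elliptical law of rank at least two with no atom at its center.

Let $U(x)=x/\|x\|_2$, with $U(0)=0$, and let $\hat\mu$ minimize $\sum_i\|X_i-m\|_2$ over $m\in\mathbb R^d$. Define
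$$S=E\,U(X_1-\mu)U(X_1-\mu)^\top,\qquad \hat S=\frac1n\sum_{i=1}^nU(X_i-\hat\mu)U(X_i-\hat\mu)^\top .$$
The SPCA estimator of $u_1=u_1(\Sigma)=u_1(S)$ is $u_1(\hat S)$. Put
$$r=\operatorname{tr}(\Sigma)/\lambda_1(\Sigma),\qquad \delta=1-\lambda_2(\Sigma)/\lambda_1(\Sigma).$$
Lemma 1 shows that $\|S\|_2\asymp1/r$ for every $\Sigma$.

The radii enter our bounds through one number. Define $\tau$ and $\kappa$ by
$$\sum_{i=1}^n\min(1,\tau/\xi_i)=\sqrt n,\qquad \kappa=\sum_{i=1}^n\min(1,\tau/\xi_i)^2 .\tag{2}$$
Then $\kappa$ is scale invariant and $1\le\kappa\le\sqrt n$. Equal radii give $\kappa=1$.

**Theorem 2.1.**

(i) For $n\ge n_0$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat S-S\|_2\le C\|S\|_2\Big(\sqrt{\frac{r+t}{n}}+\kappa\,\frac{r+t}{n}\Big).$$

(ii) Along any sequence of models with $n\wedge r\to\infty$, with probability tending to one,
$$\|\hat S-S\|_2\ge c\|S\|_2\Big(\sqrt{\frac rn}+\kappa\,\frac rn\Big).$$

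For i.i.d. radii, $\kappa$ has a population counterpart. Define $\tau_n$ by $E\min(1,\tau_n/\xi)=n^{-1/2}$, and put $\kappa_n=nE\min(1,\tau_n/\xi)^2\in[1,\sqrt n]$.

**Proposition 2.1.** Let the radii be i.i.d. copies of $\xi$.

(i) For $t\ge1$, with probability at least $1-e^{-t}$, we have $c\kappa_n-Ct\le\kappa\le C(\kappa_n+t)$. Hence $\kappa/\kappa_n$ and $\kappa_n/\kappa$ are $O_p(1)$, uniformly over radial laws.

(ii) If $1\le p\le2$ and $E\xi^{-p}<\infty$, then $\kappa_n\le4K_pn^{1-p/2}$, where $K_p=E\xi^{-p}/(E\xi^{-1})^p$.

The two factors in $\|X-\mu\|_2=\xi\|AW\|_2$ are independent. By Jensen's inequality, the second-moment part of (A1) therefore bounds $K_2$. Under that condition alone, (1) improves to
$$\|\hat S-S\|_2=O_p\big(\|S\|_2\sqrt{r/n}+n^{-1}\big).$$
For the eigenvector, $\kappa$ determines a threshold and does not affect the rate below it.

**Corollary 2.1.** Suppose that $\delta>0$.

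(i) If $n\ge n_0$, $t\ge1$ and $\kappa(r+t)\le c\delta n$, then with probability at least $1-e^{-t}$,
$$|\sin\angle(u_1(\hat S),u_1)|\le\frac C\delta\sqrt{\frac{r+t}{n}}\Big(1+\kappa\sqrt{\frac tn}\Big).$$

(ii) If $n\to\infty$ and $\kappa r/n\to\infty$, then $|\sin\angle(u_1(\hat S),u_1)|\to1$ in probability.

The last factor in (i) is at most $1+\sqrt t$. At a fixed confidence level the rate is thus $\delta^{-1}\sqrt{r/n}$. It holds for every radial law when $r\le c\delta\sqrt n$, with $c$ depending on that level.

## 3 Sparse SPCA: Sparse Setting

### 3.1 Combinatoric Program

Suppose now that $u_1\in T_s$. The SSPCA estimator $u_{1,s}(\hat S)$ maximizes $v^\top\hat Sv$ over $T_s$. We measure the size of a set $T\subset\mathbb S^{d-1}$ by
$$k(T)=\big(E\|\Sigma^{1/2}g\|_T\big)^2/\lambda_1(\Sigma),\qquad g\sim N(0,I_d).$$
Then $k(T)\le r$ and $k(\mathbb S^{d-1})\asymp r$. By Gaussian comparison,
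$$k_s:=k(T_s)\le\min\{r,\;Cs\log(ed/s)\},$$
and $k_s\asymp s\log(ed/s)$ when $\Sigma$ has bounded condition number.

**Theorem 3.1.** Let $T\subset\mathbb S^{d-1}$ be nonempty and let $k=k(T)$.

(i) For $n\ge n_0$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat S-S\|_T\le C\|S\|_2\Big(\sqrt{\frac{k+t}{n}}+\kappa\,\frac{k+t}{n}\Big).$$

(ii) Along any sequence of models with $u_1\in T$ and $n\wedge k\to\infty$, with probability tending to one,
$$\|\hat S-S\|_T\ge c\|S\|_2\Big(\sqrt{\frac kn}+\kappa\,\frac kn\Big).$$

Since $k_{2s}\le2k_s$, the theorem gives the exact order of $\|\hat S-S\|_{2,2s}$. Under (A1) and $k_s\le n$, this order is $\|S\|_2\sqrt{k_s/n}$.

In comparison, the explicit bound of Zhao, Wang and Feng (2024) multiplies $\sqrt{s\log(ed/s)/n}$ by
$$\min\{4\lambda_1(\Sigma)/(q\lambda_q(\Sigma)),1\}+\|S\|_2$$
and adds a remainder. One small eigenvalue can make this multiplier of order one while $\|S\|_2\asymp1/d$.

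**Corollary 3.1.** Suppose that $\delta>0$ and $u_1\in T_s$.

(i) If $n\ge n_0$, $t\ge1$ and $\kappa(k_s+t)\le c\delta n$, then with probability at least $1-e^{-t}$,
$$|\sin\angle(u_{1,s}(\hat S),u_1)|\le\frac C\delta\sqrt{\frac{k_s+t}{n}}\Big(1+\kappa\sqrt{\frac tn}\Big).$$

(ii) If $n\to\infty$ and $\kappa k_s/n\to\infty$, then $|\sin\angle(u_{1,s}(\hat S),u_1)|\ge2^{-1/2}-o_p(1)$.

For fixed $\delta\in(0,1)$, SSPCA therefore attains the Gaussian minimax order under every radial law when $s\log(ed/s)=o(\sqrt n)$. Section 4 shows that the scale $\sqrt n$ cannot be enlarged.

### 3.2 Computationally Efficient Program

Taking $T$ to be the coordinate basis gives $k(T)\le C\log d$. So, with probability at least $1-e^{-t}$, every entry of $\hat S-S$ is bounded in absolute value by
$$\lambda=C\|S\|_2\Big\{\sqrt{(\log d+t)/n}+\kappa(\log d+t)/n\Big\}.$$
Let $\hat Y$ maximize $\langle\hat S,Y\rangle-\lambda\sum_{j,l}|Y_{jl}|$ over positive semidefinite $Y$ of trace one. Theorem 3.1 of Vu et al. (2013) states that such an entrywise bound implies
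$$\|\hat Y-u_1u_1^\top\|_F\le4s\lambda/\{\lambda_1(S)-\lambda_2(S)\}.$$
By Lemma 1, this is at most $C\delta^{-1}s\sqrt{(\log d+t)/n}$ whenever $\kappa^2(\log d+t)\le n$. The Fantope initialization thus needs neither a sub-Gaussian inverse radius nor a bounded condition number.

## 4 Examples

For the normal, multivariate $t$ and normal mixture laws simulated by Zhao, Wang and Feng (2024), $K_2$ is bounded uniformly in $q\ge3$. Hence $\kappa_n\asymp1$.

Next suppose that, after rescaling, $P(\xi\le y)\asymp y^\theta$ for $0<y\le1$. For $j=1,2$,
$$E\min(1,y/\xi)^j=\int_0^1jz^{j-1}P(\xi\le y/z)\,dz .$$
This is of order $y^\theta$, $y^j\log(e/y)$ or $y^j$ according as $\theta<j$, $\theta=j$ or $\theta>j$. Solving for $\tau_n$ gives the following orders.

| | $\theta<1$ | $\theta=1$ | $1<\theta<2$ | $\theta=2$ | $\theta>2$ |
|---|---|---|---|---|---|
| $\kappa_n$ | $\sqrt n$ | $\sqrt n/\log n$ | $n^{1-\theta/2}$ | $\log n$ | $1$ |
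| threshold $n/\kappa_n$ | $\sqrt n$ | $\sqrt n\log n$ | $n^{\theta/2}$ | $n/\log n$ | $n$ |

For fixed $\delta$, SPCA attains the Gaussian rate when $r$ is of smaller order than the threshold. It is inconsistent when $r$ is of larger order. The same holds for SSPCA with $k_s$ in place of $r$.

The multivariate Laplace law is the law of $\mu+\sqrt{\mathcal E}\,\Sigma^{1/2}g$, with $\mathcal E$ standard exponential and independent of $g$. It has $\theta=2$, uniformly in $q\ge3$, and violates (A1). For this law, SPCA is asymptotically orthogonal to $u_1$ throughout the range $n/\log n\ll r\ll n$. With a known center it would be consistent there, by Lemma 4(c).

## 5 Conclusion

Median centering multiplies the second-order term of the Gaussian error formula by $\kappa$, and has no other effect on the order of the error. The factor $\kappa$ is large only when the smallest radii are very unequal or lie far below the rest, so heavy upper tails alone do no harm. We have not optimized the constants, and we do not describe the eigenvector inside the critical window $\kappa r\asymp n$.

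## Appendix: Proof of Theorems

By equivariance and the scale invariance of $\kappa$, we may take $\mu=0$, $\operatorname{tr}\Sigma=1$ and $X_i=\xi_iZ_i$, where $Z_i=\sqrt q\,AW_i$. Write $W_i=g_i/\|g_i\|_2$ with independent $g_i\sim N(0,I_q)$, and let $G_i=Ag_i$. We abbreviate $\|\cdot\|_2$ to $\|\cdot\|$. Put
$$\sigma^2=\lambda_1(\Sigma)=1/r,\qquad R_i=\|X_i\|,\qquad U_i=U(X_i)=U(G_i),$$
$$\eta_i=\big|1-\|G_i\|\big|+\big|1-\|Z_i\|\big|,\qquad V=\sum_iU_i,\qquad \tilde S=\frac1n\sum_iU_iU_i^\top .$$
Since $q\ge2$, almost surely the $X_i$ are distinct and $V\ne0$, so that $\hat\mu\neq0$. Put
$$h=\|\hat\mu\|,\quad \hat v=\hat\mu/h,\quad \hat R_i=\|X_i-\hat\mu\|,\quad \hat U_i=U(X_i-\hat\mu),\quad m_i=U_i^\top\hat v .$$
For $t\ge1$, let
$$w=E\|G_1\|_T=\sigma\sqrt k,\qquad \ell=\ell_T=w+\sigma\sqrt t,\qquad L=1+\sigma\sqrt t .$$
Note that $\ell_T\le L$ for every $T$.

We call an event *likely* if its probability is at least $1-Ce^{-t}$. Only a bounded number of likely events are ever intersected. Replacing $t$ by $t+\log C$ then gives the stated probabilities.

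### A.1 Some useful lemmas

We use Gaussian and spherical concentration, Chevet's inequality and the contraction principle; see Vershynin (2018) and Ledoux and Talagrand (1991). We also use the Hilbert-space Hoeffding and Bernstein inequalities (cf. Pinelis, 1994). For independent vectors $Y_i$, each of the following is likely:
$$\Big\|\sum_i(Y_i-EY_i)\Big\|\le C\Big(t\sum_i\big\|\|Y_i\|\big\|_{\psi_2}^2\Big)^{1/2},\tag{3}$$
$$\Big\|\sum_i(Y_i-EY_i)\Big\|\le C(\sqrt{nt}+t)\max_i\big\|\|Y_i\|\big\|_{\psi_1}.\tag{4}$$
Both follow from $E\cosh(\lambda\|\sum(Y_i-EY_i)\|)\le\prod E\cosh(2\lambda\|Y_i\|)$. This in turn follows by symmetrization from $\cosh\|x+y\|+\cosh\|x-y\|\le2\cosh\|x\|\cosh\|y\|$.

**Lemma 1.**

(a) $\|U_i-G_i\|\le\eta_i$ and $\|\eta_i\|_{\psi_2}\le C\sigma$. Hence $\|v^\top U_i\|_{\psi_2}\le C\sigma$ for every unit vector $v$.

(b) $\sigma^2/3\le\|S\|\le C\sigma^2$ and $\lambda_1(S)-\lambda_2(S)\ge\delta\sigma^2/3$.

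(c) If $r\ge4$, then $E\|Z_i\|^{-2}\le2$.

**Proof.** The first claim in (a) is immediate. The second follows from concentration, since $\|A\|=\sigma$ and $E\|G_i\|^2=E\|Z_i\|^2=1$. Part (a) gives the upper bound in (b).

Write $\lambda_j=\lambda_j(\Sigma)$ and $\phi(z)=Ee^{-z\|G_1\|^2}=\prod_j(1+2z\lambda_j)^{-1/2}\ge e^{-z}$. The matrix $S$ is diagonal in an eigenbasis of $\Sigma$. The identity $1/a=\int_0^\infty e^{-za}dz$ gives the representation of Dürre, Tyler and Vogel (2016),
$$\lambda_j(S)=\int_0^\infty\frac{\lambda_j\,\phi(z)}{1+2z\lambda_j}\,dz .$$
Since $(1+2z\lambda_1)(1+2z\lambda_2)\le e^{2z}$, both lower bounds in (b) follow.

Concavity of the logarithm and $\lambda_j\le1/r$ give $\phi(z)\le(1+2z/r)^{-r/2}$. Thus $E\|G_1\|^{-2}\le r/(r-2)$. By independence,
$$E\|G_1\|^{-2}=E\|Z_1\|^{-2}\,E(q/\|g_1\|^2)\ge E\|Z_1\|^{-2},$$
which proves (c). ∎

**Lemma 2.** For $x>0$, let $H(x)=\sum_i\min(1,x/\xi_i)$ and $Q(x)=\sum_i\min(1,x/\xi_i)^2$. Then
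$$\kappa\min\{1,H(x)^2/n\}\le Q(x)\le\kappa\max\{1,H(x)^2/n\}.$$

**Proof.** Between consecutive radii, $H=j+xa$ and $Q=j+x^2b$, with constants $j,a,b\ge0$ satisfying $xb\le a$. The derivative of $Q/H^2$ has the sign of $j(xb-a)\le0$. So $Q$ is nondecreasing and $Q/H^2$ is nonincreasing. Compare $x$ with $\tau$. ∎

**Lemma 3.** Let $\Delta_i=(U_i-\hat U_i)^\top\hat v$.

(a) $\|\sum_i\hat U_i\|\le\#\{i:\hat R_i=0\}\le1$. Hence $\sum_i\Delta_i\le\|V\|+1$.

(b) $\|\hat U_i-U_i\|\le2\min(1,h/R_i)$.

(c) $\Delta_i\ge\frac14\min(1,h/R_i)(1-m_i^2)$ and $\Delta_i\ge\frac12(1+m_i)\mathbb 1\{R_i\le h\}$.

**Proof.** Part (a) is the subgradient condition for $\hat\mu$, and (b) follows from the triangle inequality.

If $\hat R_i=0$, then $\Delta_i=m_i=1$ and (c) holds. Otherwise let $\varphi$ be the angle between $U_i$ and $\hat U_i$. Then
$$h\Delta_i=(R_i+\hat R_i)(1-\cos\varphi),\qquad \hat R_i^2\sin^2\varphi=h^2(1-m_i^2).$$
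Using $1-\cos\varphi\ge\frac12\sin^2\varphi$ and $\hat R_i\le R_i+h$, we get $\Delta_i\ge h(1-m_i^2)/\{2(R_i+h)\}$. This proves the first inequality. If $R_i\le h$, then
$$-\hat U_i^\top\hat v=\frac{h-R_im_i}{\hat R_i}\ge\frac{h-R_im_i}{h+R_i}\ge\frac{1-m_i}2,$$
which proves the second. ∎

**Lemma 4.** Fix numbers $\pi_i\in[0,1]$ with sum $\Pi$. Each of the following is likely.

(a) $\sup_{v\in T}\sum_i\pi_i\{(v^\top U_i)^2+\eta_i^2\}\le C(\sigma^2\Pi+\ell^2)$. Consequently, $\sup_{v\in T}\sum_i\pi_i(|v^\top U_i|+\eta_i)\le C(\sigma\Pi+\ell\sqrt\Pi)$.

(b) $\|\sum_i\gamma_iU_i\|_T\le C\ell(\sum_i\pi_i^2)^{1/2}$, for given even functions $\gamma_i=\gamma_i(g_i)$ with $|\gamma_i|\le\pi_i$.

(c) $\|\tilde S-S\|_T\le C(\sigma\ell/\sqrt n+\ell^2/n)$.

(d) $\sum_i\mathbb 1\{\eta_i>\frac12\}\min(1,x/R_i)\le C\sigma^2\{H(x)+t\}$, for given $x>0$, provided $r\ge4$.

In addition,
$$P(\|V\|<\sqrt n/2)\le Ce^{-cr},\qquad n^{-1/2}\|V\|_T=w+O_p(\sigma).\tag{5}$$

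**Proof.** (a) The variable $\sup_{v\in T}\{\sum\pi_i(v^\top G_i)^2\}^{1/2}$ is $\sigma$-Lipschitz in $(g_i)$. By Chevet's inequality its mean is at most $C(\sigma\sqrt\Pi+w)$. By Bernstein's inequality, $\sum\pi_i\eta_i^2\le C\sigma^2(\Pi+t)$ is likely. Now use $|v^\top U_i|\le|v^\top G_i|+\eta_i$. The second claim follows by Cauchy–Schwarz.

(b) Replace $g_i$ by $\varepsilon_ig_i$ with independent random signs, which leaves $\gamma_i$ unchanged. By the contraction principle, the $L^t$ norm of $\|\sum\gamma_iG_i\|_T$ is at most that of $\|\sum\pi_iG_i\|_T$. The latter is at most $C\ell(\sum\pi_i^2)^{1/2}$. Apply Markov's inequality, and apply (3) to the centered vectors $\gamma_i(U_i-G_i)$.

(c) We use Theorem 5.5 of Dirksen (2015), combined with the majorizing measure theorem, in the following form. Let $Y_i$ be i.i.d. with $\|v^\top Y_i\|_{\psi_2}\le C\|\Sigma^{1/2}v\|$ for all $v$. Let $K$ be a subset of the unit ball with $E\sup_{v\in K}|v^\top G_1|\le w$. Then it is likely that
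$$\sup_{v\in K}\Big|\frac1n\sum_i(v^\top Y_i)^2-E(v^\top Y_1)^2\Big|\le C(\sigma\ell/\sqrt n+\ell^2/n).$$
Take $Y_i=U_i\mathbb 1\{\eta_i\le\frac12\}$, for which $|v^\top Y_i|\le2|v^\top G_i|$. Take $K=\{(u\pm v)/2:u,v\in T\}$ and polarize. The remaining summands $U_iU_i^\top\mathbb 1\{\eta_i>\frac12\}$ have Frobenius norm at most $4\eta_i^2$. By (4), they contribute at most $C\sigma^2(\sqrt{t/n}+t/n)$.

(d) Let $Y_i\in[0,1]$ be the $i$th summand, and let $a_i=\min(1,x/\xi_i)$. We have $\min(1,x/R_i)\le a_i\max(1,\|Z_i\|^{-1})$. By Cauchy–Schwarz and Lemma 1, $EY_i\le Ca_ie^{-c_0r}$ for an absolute constant $c_0>0$. Hence
$$Ee^{c_0rY_i}\le1+e^{c_0r}EY_i\le e^{Ca_i},$$
and Markov's inequality gives (d).

Finally, $n^{-1/2}\sum G_i$ has the law of $G_1$, and $n^{-1/2}\|\sum(U_i-G_i)\|$ has sub-Gaussian norm at most $C\sigma$ by (3). Gaussian concentration now gives (5). ∎

The next lemma handles bounded effective rank, including nearly collinear data. Its last step uses the odd symmetry of the linear term, as in Dürre, Vogel and Tyler (2014).

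**Lemma 5.** For every $\Sigma$ of rank at least two, $\|\hat S-\tilde S\|_F\le C\sqrt{t/n}$ is likely.

**Proof.** *Step 1: a population inequality.* We claim that, for all $y>0$ and all unit vectors $v$,
$$E\min(1,y/\|Z_1\|)^2\le C\,P(\|Z_1\|\le y)+C\,E\big[\min(1,y/\|Z_1\|)\{1-(v^\top U_1)^2\}\big].\tag{6}$$
Generate $W_1$ by choosing a uniform two-dimensional subspace and then a uniform point on its unit circle. Condition on the subspace. After a singular value decomposition and a rescaling of $y$, it suffices to treat
$$Z_1=f_1\cos\omega+\epsilon f_2\sin\omega,$$
where $f_1,f_2$ are orthonormal, $0<\epsilon\le1$, and $\omega$ is a uniform angle. Here $\max(|\cos\omega|,\epsilon)\le\|Z_1\|\le|\cos\omega|+\epsilon$.

If $y\ge2\epsilon$, the left side of (6) is at most $C\min(1,y)$. On the other hand, $P(\|Z_1\|\le y)\ge P(|\cos\omega|\le y/2)\ge c\min(1,y)$.

If $y<2\epsilon$, the left side is at most $Cy^2/\epsilon\le Cy$. The event $\epsilon/4\le|\cos\omega|\le\epsilon/2$ has probability at least $c\epsilon$. On it, $\|Z_1\|\le2\epsilon$ and $(f_j^\top U_1)^2\ge1/64$ for $j=1,2$. The average of $(v^\top U_1)^2$ over $\pm\omega$ is then at most $63/64$. So the last expectation in (6) is at least $cy$. This proves (6).

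*Step 2: localization.* Let $C_0$ be a large constant. The lemma is trivial if $C_0\sqrt{nt}\ge n$. Otherwise choose $x$ with $\sum_iE\min(1,x/R_i)^2=C_0\sqrt{nt}$. Consider the sums $\sum_if(R_i)U_i^{\otimes j}$, where $0\le j\le3$ and $f(R)$ is one of
$$1,\quad\min(1,x/R),\quad\min(1,x/R)^2,\quad\mathbb 1\{R\le x\},\quad(x/R)\mathbb 1\{R>2x\}.$$
By (3), it is likely that all these sums lie within $C\sqrt{nt}$ of their means in Euclidean tensor norm. The means vanish for odd $j$.

Suppose that $h\ge x$ on this event. Lemma 3 gives
$$\sum_i\min(1,x/R_i)(1-m_i^2)+\sum_i(1+m_i)\mathbb 1\{R_i\le x\}\le C\sqrt{nt}.$$
Replace the tensor sums by their means, and apply (6) with $y=x/\xi_i$, which holds for all $v$. We obtain $C_0\sqrt{nt}\le C\sqrt{nt}$, with $C$ independent of $C_0$. For large $C_0$ this is false, so $h<x$.

*Step 3: expansion.* If $R_i>2x$, Taylor expansion in the plane of $U_i$ and $\hat v$ gives
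$$\Big\|\hat U_i\hat U_i^\top-U_iU_i^\top+\frac h{R_i}\big(\hat vU_i^\top+U_i\hat v^\top-2m_iU_iU_i^\top\big)\Big\|_F\le C\frac{x^2}{R_i^2}.$$
The sum of the linear terms has norm at most $C\sqrt{nt}$, by the bounds for $j=1,3$. The remainders, together with the indices having $R_i\le2x$, contribute at most $C\sum\min(1,x/R_i)^2\le C\sqrt{nt}$. ∎

The last lemma isolates the spurious component.

**Lemma 6.** There are absolute constants $c_1,c_2\in(0,1]$ with the following property. Let $n\ge n_0$, $r\ge r_0$ and $1\le t\le c_1rn$, and fix $T,T'\subset\mathbb S^{d-1}$. It is likely that
$$n(\hat S-\tilde S)=b\,\hat v\hat v^\top-\hat vy^\top-y\hat v^\top+N,$$
where
$$0\le b\le C\kappa L^2,\qquad\|\hat v\|_T\le C\ell_T/L,\qquad\|y\|_T\le C(\ell_TL\sqrt\kappa+\sigma\kappa L^2),\tag{7}$$
the same bounds hold for $T'$, and
$$\sup_{u\in T,\,v\in T'}|u^\top Nv|\le C(\sigma^2L\sqrt n+\ell_T^2)^{1/2}(\sigma^2L\sqrt n+\ell_{T'}^2)^{1/2}.\tag{8}$$
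If also $t\le c_2r$, it is likely that
$$b\ge c\kappa,\qquad\|\hat v\|_T\ge c\,n^{-1/2}\|V\|_T-C(\sigma+\ell_Tn^{-1/4}).\tag{9}$$

**Proof.** We fix a large constant $C_1$ in Step 1, then take $c_1,c_2$ small and $n_0,r_0$ large. In particular $C_1L\sqrt n<n$. So there is a deterministic $x$ with
$$H:=H(x)=C_1L\sqrt n .$$
Put $a_i=\min(1,x/\xi_i)$ and $Q=\sum a_i^2$. Lemma 2 gives $Q\le C_1^2\kappa L^2$. We apply Lemma 4 with the weights $1$, $a_i$, $a_i^2$ and the sets $T$, $T'$, $\mathbb S^{d-1}$.

*Step 1: $h<x$.* We have $\min(1,x/R_i)\ge a_i/(1+\eta_i)$. If $h\ge x$, Lemmas 3 and 4(a) give
$$4(\|V\|+1)\ge\sum_ia_i(1-|m_i|-\eta_i)\ge H-C(\sigma H+L\sqrt H)\ge H/2-CL\sqrt n .$$
But $\|V\|\le CL\sqrt n$ by Lemma 4(b). This is a contradiction for large $C_1$.

*Step 2: exceptional observations.* Call $i$ *captured* if $\hat R_i\le R_i/2$; this split also appears in Dürre, Vogel and Tyler (2014). A captured index has $R_i\le2h$ and $m_i\ge\sqrt3/2$. Call $i$ *exceptional* if it is captured or $\eta_i>\frac12$, and *regular* otherwise. We claim that it is likely that
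$$D:=\sum_{i\text{ exceptional}}\min(1,x/R_i)\le C\sigma^2(H+t).\tag{10}$$
Lemma 4(d) handles the indices with $\eta_i>\frac12$. Every other captured index has $a_i\ge1/4$, so the number of such indices is at most
$$C\sum_ia_im_i^2\le C(\sigma^2H+L^2)\le C\{\sigma^2(H+t)+1\}.$$
This proves (10) unless $r\ge C_2(\sqrt n+t)$, where $C_2$ is a large absolute constant.

In that remaining case we show that no index is captured. Put $V_i=V-U_i$. By independence, Lemma 1(a) and (5), the inequalities
$$|U_i^\top U_j|\le0.1\quad(i\ne j),\qquad|U_i^\top V_i|\le0.1\|V_i\|\quad(1\le i\le n),\qquad\|V\|\ge\sqrt n/2$$
all hold with probability at least $1-Cn^2e^{-cr}\ge1-Ce^{-t}$.

Suppose that $i$ is captured. If some observation equals $\hat\mu$, take $i$ to be its index. Lemma 3(a) gives $\|\sum_{j\ne i}\hat U_j\|\le1$. For $j\ne i$,
$$\hat U_j=U_j+(R_j/\hat R_j-1)U_j-(h/\hat R_j)\hat v,\qquad|R_j/\hat R_j-1|\le h/\hat R_j .$$
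Let $B'=\sum_{j\ne i}h/\hat R_j$. Summing over $j\ne i$ gives $\|V_i\|\le1+2B'$. Taking the inner product of the sum with $U_i$ gives
$$\tfrac{\sqrt3}2B'\le1+0.1\|V_i\|+0.1B'\le1.1+0.3B'.$$
Thus $B'<2$ and $\|V\|\le6$. This contradicts $\|V\|\ge\sqrt n/2$, and (10) follows.

*Step 3: the decomposition.* For regular $i$, set $\alpha_i=R_i/\hat R_i$ and $\beta_i=h/\hat R_i$. For exceptional $i$, set $\alpha_i=1$ and $\beta_i=0$. A regular index has $h\le R_i+\hat R_i\le3\hat R_i$ and $\hat R_i\ge\xi_i/4$. So, for all $i$,
$$\alpha_i\le2,\qquad|\alpha_i-1|\le\beta_i\le4\min(1,h/\xi_i)\le4a_i .\tag{11}$$
The vector $\bar U_i=\alpha_iU_i-\beta_i\hat v$ equals $\hat U_i$ for regular $i$ and $U_i$ for exceptional $i$. An index with $\hat R_i=0$ is exceptional and contributes $1$ to $D$. Lemma 3 therefore gives
$$\sum_i\|\hat U_i-\bar U_i\|\le2D,\qquad\Big\|\sum_i\bar U_i\Big\|\le3D .$$
Expanding $\sum\bar U_i\bar U_i^\top$ yields the decomposition, with
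$$b=\sum_i\beta_i^2,\qquad y=\sum_i\alpha_i\beta_iU_i,\qquad\Big\|N-\sum_i(\alpha_i^2-1)U_iU_i^\top\Big\|\le4D .$$
By (11), $b\le16Q$ and $|\alpha_i^2-1|\le12a_i$. Cauchy–Schwarz, Lemma 4(a) and (10) now give (8).

To bound $y$, put $\gamma_i=(x/R_i)\mathbb 1\{R_i>2x,\ \eta_i\le\frac12\}$. This is an even function of $g_i$, and $\gamma_i\le2a_i$. We have $|\alpha_i\beta_i-(h/x)\gamma_i|\le Ca_i^2$ in each of the three possible cases:

- If $\eta_i>\frac12$, both terms vanish.
- If $\eta_i\le\frac12$ and $R_i\le2x$, then $a_i\ge1/4$ and both terms are bounded.
- Otherwise $i$ is regular, and the difference equals $(\alpha_i^2-1)h/R_i$.

Lemma 4(a),(b) gives $\|y\|_T\le C(\ell\sqrt Q+\sigma Q)$, as required in (7).

*Step 4: the direction $\hat v$.* If $t>c_2r$, then $\ell/L\ge c$, and the bound $\|\hat v\|_T\le1$ suffices.

Let $t\le c_2r$. Then $L\le2$, and $\|V\|\ge\sqrt n/2$ is likely by (5). Also $D\le C(\sigma^2\sqrt n+1)\le\sqrt n/12$. With $B=\sum\beta_i$,
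$$B\hat v-V=\sum_i(\alpha_i-1)U_i-\sum_i\bar U_i .$$
Hence $\|V\|\le2B+3D$, and so $\sqrt n/8\le B\le4H\le C\sqrt n$. By (10), (11) and Lemma 4(a),
$$\|B\hat v-V\|_T\le C(\sigma H+\ell\sqrt H+D)\le C(\sigma\sqrt n+\ell n^{1/4}).$$
Together with $\|V\|_T\le C\ell\sqrt n$, this proves the bounds on $\|\hat v\|_T$ in (7) and (9).

*Step 5: the lower bound on $b$.* Again let $t\le c_2r$. By (11), $H(h)\ge B/4\ge\sqrt n/32$, so Lemma 2 gives $Q(h)\ge c\kappa$. For regular $i$,
$$\beta_i\ge h/(1.5\,\xi_i+h)\ge0.4\min(1,h/\xi_i).$$
For exceptional $i$, we have $m_i^2+\eta_i^2\ge1/4$. Lemma 4(a) with weights $a_i^2$ therefore gives
$$\sum_{i\text{ exceptional}}a_i^2\le C(\sigma^2\kappa+1).$$
For large $r_0$, it follows that $b\ge c\kappa-C$. Also $b\ge B^2/n\ge1/64$. These two bounds imply $b\ge c\kappa$ with a smaller $c$. ∎

### A.2 Proof of Theorems 2.1 and 3.1

Theorem 2.1 is the case $T=\mathbb S^{d-1}$ of Theorem 3.1.

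*Upper bound.* We show that, for any nonempty $T'\subset T$, it is likely that
$$\sup_{u\in T,\,v\in T'}|u^\top(\hat S-S)v|\le C\Big(\frac{\sigma\ell_T}{\sqrt n}+\frac{\ell_T^2}n+\frac{\kappa\,\ell_T\ell_{T'}}n\Big).\tag{12}$$
If $r<r_0$, this follows from Lemmas 4(c) and 5. If $t>c_1rn$, it follows from $\|\hat S-S\|\le1$, because $\ell_T^2/n\ge c_1$.

In the remaining case we use Lemmas 4(c) and 6. Since $\sigma L\le2\sigma\sqrt t\le2\ell_{T'}\le2\ell_T$, we have $\|y\|_T\le C\kappa L\ell_T$, and likewise for $T'$. So the three terms containing $\hat v$ contribute at most $C\kappa\ell_T\ell_{T'}/n$. By (8), the term $N/n$ contributes at most $C(\sigma\ell_T/\sqrt n+\ell_T^2/n)$. This proves (12).

Part (i) follows with $T'=T$, since $\ell_T\asymp\sigma\sqrt{k+t}$ and $\sigma^2\asymp\|S\|$.

*Lower bound.* Take $t=\log(n\wedge k)$, and put
$$\rho=\sqrt{k/n},\qquad\mathcal R=\|\hat S-S\|_T/\sigma^2 .$$
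Since $k\le r$, all conclusions of Lemma 6 eventually apply, with $L\le2$ and $\ell_T\le2w$. The inequalities below hold with probability tending to one.

By (5) and (9), $\|\hat v\|_T\ge cw$ and $b\ge c\kappa$. Lemmas 4(c) and 6, together with $\kappa\le\sqrt n$, give
$$\mathcal R\ge c\kappa\rho^2-C\sqrt\kappa\,\rho^2-C\rho .\tag{13}$$

Next let $j$ index a largest radius. In the notation of Lemma 6, $a_j\le H/n\to0$. Since $\eta_j\le\frac12$ with probability tending to one, we have $R_j>2x$, and $j$ is regular. Also $\|U_j\|_T=w+O_p(\sigma)$. By (7) and (11), $\|\hat U_j\|_T^2\ge w^2/2$.

Because $\hat S\succeq\hat U_j\hat U_j^\top/n$, we obtain $\mathcal R\ge\rho^2/2-C$. As $\mathcal R\ge0$, this implies $\mathcal R\ge\rho^2/2-C\rho$. Use this bound when $\kappa$ is below a large constant, and (13) otherwise. In both cases,
$$\mathcal R\ge c\kappa\rho^2-C\rho .\tag{14}$$
If $\kappa>\sqrt n/t$, then $\kappa\rho\ge\sqrt k/t\to\infty$, and (14) proves the theorem. It remains to show that $\mathcal R\ge\rho/2$ when $\kappa\le\sqrt n/t$.

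In that case, Lemma 6 with $T'=\{u_1\}$ and $\ell_{T'}\le2\sigma\sqrt t$ gives
$$\|(\hat S-\tilde S)u_1\|_T\le C\sigma^2\rho\big(\kappa\sqrt{t/n}+k^{-1/2}+n^{-1/4}\big)=o(\sigma^2\rho).$$
Moreover, $(U_iU_i^\top-G_iG_i^\top)u_1=(1-\|G_i\|^2)(u_1^\top U_i)U_i$. By Lemma 1(a), the expected squared norm of this vector is at most $C\sigma^4$. So, in Euclidean norm,
$$(\tilde S-S)u_1=\Big(\frac1n\sum_iG_iG_i^\top-\Sigma\Big)u_1+O_p(\sigma^2/\sqrt n).$$
Let $\hat\sigma^2=n^{-1}\sum(u_1^\top G_i)^2$. The Gaussian term has the law of
$$(\hat\sigma^2-\sigma^2)u_1+\hat\sigma n^{-1/2}\{G-(u_1^\top G)u_1\},$$
where $G\sim N(0,\Sigma)$ is independent of $\hat\sigma$. Since $\|G\|_T=w+O_p(\sigma)$ and $k\to\infty$, we conclude that
$$\|(\tilde S-S)u_1\|_T=(1+o_p(1))\,\sigma^2\rho .$$
As $u_1\in T$, it follows that $\mathcal R\ge\rho/2$. Combined with (14), this gives $\mathcal R\ge c(\rho+\kappa\rho^2)$. ∎

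### A.3 Proof of Corollaries 2.1 and 3.1

Let $\hat u=u_{1,s}(\hat S)$, with $s=d$ for Corollary 2.1. Write $\hat u=u_1\cos\varphi+z\sin\varphi$, where $z\in T_{2s}$ and $z\perp u_1$. Put $M=\hat S-S$ and $\Gamma=\lambda_1(S)-\lambda_2(S)\ge\delta\sigma^2/3$.

(i) We may assume that $\sqrt{(k_s+t)/n}\le c\delta$, since otherwise the bound is trivial. Theorem 3.1(i) and $k_{2s}\le2k_s$ then make $\|M\|_{T_{2s}}\le\Gamma/4$ likely. By the optimality of $\hat u$,
$$\Gamma\sin^2\varphi\le\hat u^\top M\hat u-u_1^\top Mu_1\le2\|M\|_{T_{2s}}\sin^2\varphi+2\|Mu_1\|_{T_{2s}}|\sin\varphi| .$$
Thus $|\sin\varphi|\le4\|Mu_1\|_{T_{2s}}/\Gamma$. Apply (12) with $T=T_{2s}$ and $T'=\{u_1\}$.

(ii) Since $\kappa\le\sqrt n$, the hypothesis forces $k_s\to\infty$. As $\hat S$ is positive semidefinite, $\hat\lambda:=\hat u^\top\hat S\hat u$ equals $\|\hat S\|_{T_s}$. Theorem 3.1(ii) gives $\hat\lambda/\sigma^2\to\infty$ in probability. Theorem 3.1(i) with $T=\{u_1\}$ gives $u_1^\top\hat Su_1=O_p(\sigma^2)$.

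Splitting $z$ into two $s$-sparse vectors with disjoint supports shows that $z^\top\hat Sz\le2\hat\lambda$. When $s=d$, we have $z^\top\hat Sz\le\hat\lambda$. Both conclusions now follow from
$$\hat\lambda^{1/2}\le(u_1^\top\hat Su_1)^{1/2}+|\sin\varphi|\,(z^\top\hat Sz)^{1/2}.\qquad∎$$

### A.4 Proof of Proposition 2.1

(i) The claim is trivial if $t\ge\sqrt n/8$, since $\kappa$ and $\kappa_n$ are at most $\sqrt n$. Otherwise, note that $H(\tau_n)$ and $Q(\tau_n)$ are sums of independent $[0,1]$-valued variables, with means $\sqrt n$ and $\kappa_n$. By the Chernoff and Bernstein inequalities, it is likely that
$$\sqrt n/2\le H(\tau_n)\le2\sqrt n,\qquad\kappa_n/2-Ct\le Q(\tau_n)\le2\kappa_n+Ct .$$
On this event, Lemma 2 gives $\kappa/4\le Q(\tau_n)\le4\kappa$.

(ii) Rescale so that $E\xi^{-1}=1$, and let $y=2/\sqrt n$. For $z\ge0$ we have $\min(1,z)\ge z-z^p$ and $\min(1,z)^2\le z^p$.

If $K_py^{p-1}\le1/2$, then $E\min(1,y/\xi)\ge n^{-1/2}$. So $\tau_n\le y$, and $\kappa_n\le nK_py^p\le4K_pn^{1-p/2}$. If $K_py^{p-1}>1/2$, then $4K_pn^{1-p/2}\ge\sqrt n\ge\kappa_n$. ∎
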